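# The Price of Scalarization in Online Multi-objective Convex Optimization with Symmetric Gradient Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online Multi-objective Convex Optimization (OMCO), a regret bound for one fixed weighted sum of the $p$ objectives also bounds the multi-objective regret. We prove a converse and show that it is tight. We consider loss classes that are described by a bounded, sign-symmetric set of Jacobians and contain the corresponding linear losses. On any compact convex decision set, such a class admits sublinear multi-objective regret if and only if one fixed weighted sum admits sublinear regret.

Suppose also that the decision set is centrally symmetric and that multi-objective regret $N^\gamma$ is attainable at every horizon $N$, where $1/2\le\gamma<1$. Then the best weighted sum for horizon $T$ has minimax regret at most
$$\min\{(pT)^\gamma,\;T^{3\gamma/(1+2\gamma)}\},$$
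up to a factor $O(\log(pT))$. For every $p\ge2$, $T$ and $\gamma$, some problem attains this expression up to a constant. The matching problems are solved by a capped gradient descent algorithm. On one family it has multi-objective regret $O(\sqrt T)$, while every algorithm with sublinear regret for some fixed weights has multi-objective regret $\Omega(\sqrt{pT})$ for large $p$ and $T$.

## 1 Introduction

In OMCO, a learner chooses $x_t$ from a convex set $X$ and then observes a vector $F_t=(F_t^1,\dots,F_t^p)$ of convex losses. Building on Jiang et al. (2023), Anonymous (2025) measures performance by the signed multi-objective regret
$$R_T=\sup_{u\in X}\min_{i\in[p]}\sum_{t=1}^T\big(F_t^i(x_t)-F_t^i(u)\big).\tag{1}$$
This is the largest amount by which a fixed decision improves on the learner in all objectives at once. For weights $\lambda$ in the probability simplex $\Lambda$, let $\mathrm{regret}_T(\lambda)$ be the ordinary regret on the losses $\lambda^\top F_t$. That work shows
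$$R_T=\min_{\lambda\in\Lambda}\mathrm{regret}_T(\lambda).\tag{2}$$

Hence a no-regret algorithm for any fixed weighted sum solves the multi-objective problem. The analysis of their Online Joint Gradient Descent (OJGD) also takes this route: although the weights move, the proof bounds the regret at the initial weights.

However, the weights in (2) are chosen after the losses are known. A multi-objective learner may rely on different weights for different loss sequences, whereas scalarization commits in advance. This leads to the question: *can a multi-objective problem be easier to learn than every one of its weighted sums, and by how much?*

We answer it for loss classes given by a bounded, sign-symmetric set of Jacobians (Assumptions 1 and 2). The geometry of the decision set and the coupling between the objectives are arbitrary. Our main contributions are as follows.

- **Learnability.** Sublinear multi-objective regret is attainable exactly when sublinear regret is attainable for one fixed weighted sum (Corollary 1). Without sign symmetry this fails, even for two linear objectives (Proposition 1).

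- **The price of scalarization.** On centrally symmetric decision sets, we determine the largest possible gap up to a logarithm, for every number of objectives and every rate $T^\gamma$ with $1/2\le\gamma<1$ (Theorem 1). For the rate $\sqrt T$, the best weighted sum can have regret of order $\min\{\sqrt{pT},T^{3/4}\}$, and at most a logarithmic factor more.

- **An algorithm that beats all fixed weights.** On an explicit family, a capped gradient descent algorithm has $R_T\le9\sqrt T$. For large $p$ and $T$, every learner with sublinear regret for some fixed weights is worse by a factor of order $\sqrt p$, measured in $R_T$ itself (Theorems 3 and 4).

## 2 Related Works

**Online multi-objective optimization.** Jiang et al. (2023) introduced the nonnegative version of (1) and obtained $O(\sqrt T)$ regret by regularizing the weights towards a fixed vector. Anonymous (2025) allowed negative values and noted that a sublinear weighted regret is sufficient. Neither work asks whether it is necessary.

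Xu & Klabjan (2023) study Pareto regret in multi-armed bandits. For adversarial bandits, Guan & Xu (2026) show that a suitable algorithm run on any fixed coordinate is minimax optimal. These results concern one loss class, whereas ours compare the two regrets over all classes satisfying our assumptions. Whether multi-task optimizers improve on scalarization has also been debated empirically (Kurin et al., 2022; Xin et al., 2022).

**Minimax analysis of online learning.** For one objective, Srebro et al. (2011) study online convex optimization with general symmetric decision and gradient sets. Our model is a vector-valued version of theirs. We use the sequential Rademacher complexity of Rakhlin et al. (2015) and the relaxation argument of Rakhlin et al. (2012).

Our adversaries combine this complexity with two classical tools. One is the construction of sparse strategies by multiplicative weights (Freund & Schapire, 1999). The other is the center-of-gravity method, which rests on Grünbaum (1960). Our matching problems use Hadamard matrices, which are known obstacles to sparse convex approximation (Mirrokni et al., 2017). The algorithm uses a capped simplex, as in Warmuth & Kuzmin (2008), and learns magnitudes and directions separately, as in Cutkosky & Orabona (2018).

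## 3 Online Multi-objective Convex Optimization

We write $[p]=\{1,\dots,p\}$ and let $\mathbf e$ be the all-ones vector. Vector inequalities are coordinatewise, logarithms are natural, and $p\ge2$.

A *problem* consists of a decision set $X$, a set $\mathcal G$ of admissible Jacobians, and a class $\mathcal F$ of losses $X\to\mathbb R^p$. All three are known to the learner.

**Assumption 1.** *$X$ is a compact convex subset of a locally convex Hausdorff space, and $0\in X$. The set $\mathcal G$ is a nonempty set of continuous linear maps $G=(G^1,\dots,G^p)$ into $\mathbb R^p$, with $|G^i(x)|\le1$ on $X$. Moreover, $\mathcal G=-\mathcal G$.*

**Assumption 2.** *Each $G\in\mathcal G$ belongs to $\mathcal F$ up to an additive constant. For each $F\in\mathcal F$ and $x\in X$, some $G\in\mathcal G$ satisfies $F(u)-F(x)\ge G(u-x)$ for all $u\in X$.*

The condition $0\in X$ and the bound 1 are normalizations. The reader may take $X\subset\mathbb R^n$, since the bounds of Section 4 do not depend on $n$. Infinite dimension matters only because it allows linear regret.

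The assumptions cover convex Lipschitz losses with a different norm for each objective, and any sign-symmetric constraints linking the gradients. They also cover multi-task linear regression with absolute loss, when predictions and labels range over $[-1,1]$. They do not cover classes consisting only of strongly convex losses.

**Definition 1.** *The minimax multi-objective regret and the minimax scalarized regrets are*
$$\mathcal R_T=\inf_{\mathcal A}\sup_{F_1,\dots,F_T\in\mathcal F}\mathbb E R_T,\qquad
\mathcal S_T(\lambda)=\inf_{\mathcal A}\sup_{F_1,\dots,F_T\in\mathcal F}\mathbb E\,\mathrm{regret}_T(\lambda),\qquad
\mathcal S_T=\inf_{\lambda\in\Lambda}\mathcal S_T(\lambda).$$
*The learner $\mathcal A$ knows $T$, may randomize, and observes all of $F_t$ after round $t$.*

Clearly $\mathcal R_T\le\mathcal S_T$. We will use the minimax theorem and three other standard facts.

- **Maximal inequality.** Let each of $Z_1,\dots,Z_m$ be the final value of a martingale that starts at 0 and has at most $N$ increments. If each increment lies, given the past, in an interval of length 2, then $\mathbb E\max_jZ_j\le\sqrt{2N\log m}$. The martingales may be dependent.

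- **Hedge** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). For loss vectors $\ell_1,\dots,\ell_K\in[-T,T]^p$, Hedge chooses $\lambda_j\in\Lambda$ deterministically from $\ell_1,\dots,\ell_{j-1}$ and ensures
$$\sum_j\lambda_j^\top\ell_j-\min_i\sum_j\ell_j^i\le T\sqrt{2K\log p}.$$

- **Grünbaum's inequality.** A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.

## 4 From Multi-objective Regret to Fixed Weights

**Theorem 1.** *Let $p\ge2$, $T\ge1$ and $1/2\le\gamma<1$. Put*
$$\Phi=\min\{(pT)^\gamma,\;T^{3\gamma/(1+2\gamma)}\}.$$
*The following hold with an absolute constant $C$.*

*(i) Suppose Assumptions 1 and 2 hold and $\mathcal R_N\le N^\gamma$ for every $N$. Then*
$$\mathcal S_T\le\min\Big\{C\,T^{3\gamma/(1+2\gamma)}\sqrt{\log p},\;\;2(pT)^\gamma+12p\sqrt{T\log(pT)}\Big\}.$$
*If also $X=-X$, then $\mathcal S_T\le C\,\Phi\log(pT)$.*

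*(ii) There is a finite-dimensional problem with $p$ objectives, satisfying both assumptions and $X=-X$, for which $\mathcal S_T\ge\Phi/72$. On this problem, one deterministic algorithm guarantees $R_N\le N^\gamma$ for every $N$.*

We prove (i) in this section and (ii) in Section 5. The idea for (i) is to concatenate a few loss sequences, each hard for one weight vector, into a sequence that is hard for all weights at once.

### 4.1 Hard sequences for given weights

For a continuous linear functional $s$, let $h(s)=\max_{u\in X}(-s(u))$. This function is sublinear and nonnegative. For $\lambda\in\Lambda$, define
$$W_0=h,\qquad W_{t+1}(s)=\sup_{G\in\mathcal G}\tfrac12\big[W_t(s+\lambda^\top G)+W_t(s-\lambda^\top G)\big].\tag{3}$$
Then $c_T(\lambda):=W_T(0)\in[0,T]$ is the sequential Rademacher complexity of the weighted problem. By induction, $W_t$ is convex and
$$W_t(s+s')\le W_t(s)+h(s').\tag{4}$$
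Another induction using (4) gives $|c_T(\lambda)-c_T(\lambda')|\le T\|\lambda-\lambda'\|_1$. We put $c_T=\min_{\lambda\in\Lambda}c_T(\lambda)$.

Call a random sequence $\varepsilon_1G_1,\varepsilon_2G_2,\dots$ *fair* if each $G_t\in\mathcal G$ is fixed before the fresh uniform sign $\varepsilon_t$ is drawn. All our random sequences are independent of the learner's randomness. They are admissible because $\mathcal G=-\mathcal G$ and additive constants cancel in the regret.

The next lemma is standard. Appendix A gives its proof.

**Lemma 1.** *For every $\lambda\in\Lambda$ and $T\ge1$:*

*(i) $\mathcal S_T(\lambda)\le2c_T(\lambda)$.*

*(ii) There is a fair sequence of length $T$ whose sum $M$ satisfies*
$$h(\lambda^\top M)\ge c_T(\lambda)-1+Z,\qquad \mathbb EZ=0,\quad\mathbb EZ^2\le T.$$

We call the sequence in (ii) a *block for $\lambda$*.

For a linear map $S$ into $\mathbb R^p$, define
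$$H(S)=\max_{u\in X}\min_i(-S^i(u))=\min_{\lambda\in\Lambda}h(\lambda^\top S)\ge0.$$
The second equality is the minimax theorem. If $N$ linear losses have sum $S$, and the learner's cumulative loss vector is $L$, then
$$R_N\ge H(S)-\max_i(-L^i).\tag{5}$$
On a fair sequence, each $L^i$ is a martingale sum. The maximal inequality therefore gives
$$\mathcal R_N\ge\mathbb EH(S)-\sqrt{2N\log p}\qquad\text{for every fair sequence of length }N.\tag{6}$$

**Lemma 2.** *For every $K\ge1$ there are independent blocks of length $T$, with sums $M_1,\dots,M_K$, and points $u_j\in X$ depending only on block $j$, such that $\theta_j=-M_j(u_j)$ satisfy*
$$\mathbb E\min_i\frac1K\sum_{j=1}^K\theta_j^i\ \ge\ c_T-1-2T\sqrt{\frac{2\log p}{K}}.$$

*Proof.* We run Hedge. Given its choice $\lambda_j$, take an independent block for $\lambda_j$, and let $u_j$ attain $h(\lambda_j^\top M_j)$. Give Hedge the deterministic loss vector $\bar\theta_j=\mathbb E\theta_j\in[-T,T]^p$. Every $\lambda_j$ is then deterministic, so the blocks are independent.

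Lemma 1 gives $\lambda_j^\top\bar\theta_j\ge c_T-1$. The guarantee of Hedge yields
$$\min_i\sum_j\bar\theta_j^i\ge K(c_T-1)-T\sqrt{2K\log p}.$$
By the maximal inequality, $\mathbb E\max_i\sum_j(\bar\theta_j^i-\theta_j^i)\le T\sqrt{2K\log p}$. Combine the two bounds and divide by $K$. $\square$

### 4.2 Hard sequences for all weights

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal S_T\le2c_T$, and the following bounds hold.*

*(a) For every integer $k\ge1$,*
$$c_T\le\mathcal R_{kT}+4\sqrt{\log p}\,\big(T/\sqrt k+\sqrt{kT}\big).$$

*(b) $c_T\le\mathcal R_{pT}+6p\sqrt{T\log(pT)}$.*

*(c) If $X=-X$ and $k=\lceil100p\log(pT)\rceil$, then $c_T\le\mathcal R_{kT}+4\sqrt{kT\log(kp)}$.*

*Proof.* The inequality $\mathcal S_T\le2c_T$ follows from Lemma 1(i).

**Part (a).** Concatenate the blocks of Lemma 2 with $K=k$. The result is fair, with sum $S=\sum_jM_j$. For $u=\frac1k\sum_ju_j\in X$,
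$$-S(u)=\frac1k\sum_j\theta_j-\frac1k\sum_j\sum_{l\ne j}M_l(u_j).$$
Conditionally on block $j$, each coordinate of $\sum_{l\ne j}M_l(u_j)$ is a martingale sum with at most $kT$ increments in $[-1,1]$. Its largest coordinate thus has expectation at most $\sqrt{2kT\log p}$. Lemma 2 and (6) give
$$\mathcal R_{kT}\ge c_T-1-2T\sqrt{2\log p/k}-2\sqrt{2kT\log p}.$$
This implies (a), because $T/\sqrt k+\sqrt{kT}\ge2$.

**Part (b).** Draw the blocks of Lemma 2 in advance with $K=pT$. We will play only $p$ of them. Let $v=\min_i\frac1K\sum_j\theta_j^i$.

Start from $\frac1K\sum_j\theta_j$ and move as far as possible in direction $\mathbf e$ within the convex hull of the $\theta_j$. The endpoint lies in a face of dimension at most $p-1$. By Carathéodory's theorem, there are a set $I\subseteq[K]$ of size $p$ and convex coefficients $(\pi_j)_{j\in I}$ with
$$\sum_{j\in I}\pi_j\theta_j\ge v\mathbf e.$$

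For any $p$-subset $I'$ of $[K]$, let $L_{I'}$ be the learner's loss vector when the blocks in $I'$ are played in increasing order. We use the same random seed of the learner for all $I'$. Now play the blocks in $I$, and take the comparator $\sum_{j\in I}\pi_ju_j$. By (5),
$$R_{pT}\ge v-\max_{I',\,i}(-L_{I'}^i)-\max_{I',\,i,\,j\in I'}\ \sum_{l\in I'\setminus\{j\}}M_l^i(u_j).$$

For each fixed $I'$ the concatenation is fair. Each maximum is therefore over at most $p^2K^p\le K^{2p}$ martingale sums of length at most $pT$. Each has expectation at most $2p\sqrt{T\log(pT)}$. Hence
$$\mathcal R_{pT}\ge c_T-1-2\sqrt{2T(\log p)/p}-4p\sqrt{T\log(pT)},$$
which implies (b).

**Part (c).** Put $N=kT$ and $b=c_T-1-2\sqrt T$. Start with $P_0=\Lambda$ and $S_0=0$. For $j=1,\dots,k$, proceed as follows.

1. Let $\lambda_j$ be the centroid of $P_{j-1}$, or any point of $\Lambda$ if $P_{j-1}$ is empty.
2. Draw a fresh sign $\sigma_j$ and a fresh block for $\lambda_j$, with sum $M_j$. Play this block multiplied by $\sigma_j$, and set $S_j=S_{j-1}+\sigma_jM_j$.
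3. Let $u_j$ attain $h(\lambda_j^\top S_j)$, and put $\theta_j=-S_j(u_j)$.
4. Set $P_j=\{\lambda\in P_{j-1}:\lambda^\top\theta_j<b\}$.

The resulting sequence is fair. Each $P_j$ is convex and relatively open in $\Lambda$, so it is empty or has positive $(p-1)$-dimensional volume.

Call step $j$ *successful* if $\lambda_j^\top\theta_j\ge b$. By Lemma 1 and Chebyshev's inequality, $h(\lambda_j^\top M_j)\ge b$ with conditional probability at least $3/4$. Since $X=-X$, the function $h$ is a seminorm, so
$$h(s+s')+h(s-s')\ge2h(s').$$
At least one value of $\sigma_j$ therefore gives $h(\lambda_j^\top S_j)\ge h(\lambda_j^\top M_j)$. Each step thus succeeds with conditional probability at least $3/8$.

Let $\mathcal E$ be the event that at least $k/4$ steps succeed. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-e^{-k/32}\ge1-1/T$. A successful step removes a halfspace containing the centroid. On $\mathcal E$, Grünbaum's inequality yields
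$$\frac{\operatorname{vol}P_k}{\operatorname{vol}\Lambda}\le(1-1/e)^{k/4}\le e^{-k/9}<N^{-(p-1)}.$$
The last inequality uses $N\le101\,pT\log(pT)\le(pT)^8$.

For any $\lambda\in\Lambda$, the simplex $(1-1/N)\lambda+\Lambda/N$ has relative volume $N^{-(p-1)}$. On $\mathcal E$ it must contain a removed point $\lambda'$, so $\lambda'^\top\theta_j\ge b$ for some $j$. Since $\|\lambda-\lambda'\|_1\le2/N$ and $\|\theta_j\|_\infty\le N$, we get $\lambda^\top\theta_j\ge b-2$.

It remains to account for the losses played after block $j$. Let
$$\Xi=\max_{j\in[k],\,i\in[p]}(S_k-S_j)^i(u_j)\ge0.$$
The point $u_j$ is fixed before those losses are drawn, so $\mathbb E\,\Xi\le\sqrt{2N\log(kp)}$. Also, $h(\lambda^\top S_k)\ge\lambda^\top\theta_j-\Xi$ for all $\lambda$ and $j$. Consequently,
$$H(S_k)\ge(b-2)\mathbf 1_{\mathcal E}-\Xi.$$
As $b\le T$, it follows that $\mathbb EH(S_k)\ge b-3-\sqrt{2N\log(kp)}$. By (6),
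$$c_T\le\mathcal R_N+4+2\sqrt T+2\sqrt{2N\log(kp)}.$$
This implies (c), since $k\ge100$. $\square$

*Proof of Theorem 1(i).* Apply (a) with $k=\lceil T^{2(1-\gamma)/(1+2\gamma)}\rceil$. Then
$$T/\sqrt k\le T^{3\gamma/(1+2\gamma)},\qquad\sqrt{kT}\le(kT)^\gamma\le2T^{3\gamma/(1+2\gamma)}.$$
This proves the first bound. Part (b) gives the second. If $X=-X$, part (c) gives $\mathcal S_T=O((pT)^\gamma\log(pT))$. Together with the first bound, this proves the last claim. $\square$

**Corollary 1.** *Fix a problem satisfying Assumptions 1 and 2. Then $\limsup_T\mathcal R_T/T\le0$ if and only if there is a single $\lambda\in\Lambda$ with $\mathcal S_T(\lambda)=o(T)$.*

*Proof.* One direction follows from $\mathcal R_T\le\mathcal S_T(\lambda)$. For the other, Theorem 2(b) gives $c_T/T\to0$.

By (4), $W_t\le h+W_t(0)$. Applying the recursion (3) a further $r$ times shows that $c_{t+r}(\lambda)\le c_t(\lambda)+c_r(\lambda)$. By Fekete's lemma,
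$$\phi(\lambda):=\lim_Tc_T(\lambda)/T=\inf_Tc_T(\lambda)/T.$$
The function $\phi$ is Lipschitz and has infimum zero on the compact set $\Lambda$. It therefore vanishes at some $\lambda$, and Lemma 1(i) gives $\mathcal S_T(\lambda)\le o(T)$. Finally, $\mathcal S_T(\lambda)\ge0$, as a constant loss sequence shows. $\square$

## 5 Capped Online Gradient Descent Algorithm

We now construct problems on which a multi-objective learner gains as much as Theorem 2 allows.

### 5.1 Algorithm development

Let $k\ge2$ be a power of two and let $n\ge1$. Put $m=k/2$ and $\beta=1/(2\sqrt k)$. A decision consists of $k$ groups of $n$ coordinates, which share a budget:
$$X=\Big\{x=(x_1,\dots,x_k)\in(\mathbb R^n)^k:\ \sum_{j=1}^k\|x_j\|_\infty\le1\Big\}.$$

Let $\mathbf e,\chi_1,\dots,\chi_{k-1}\in\{\pm1\}^k$ be the orthogonal rows of a Sylvester–Hadamard matrix. There are $2(k-1)$ objectives. Their coefficient vectors $w^i\in[-1,1]^k$ are the vectors $\beta\mathbf e\pm\chi_l/2$. For $g=(g_1,\dots,g_k)$ with $\sum_j\|g_j\|_1\le1$, define
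$$G_g^i(x)=\sum_{j=1}^kw_j^i\langle g_j,x_j\rangle.$$
Let $\mathcal F=\mathcal G$ be the set of these maps. We call this problem $\mathsf P(k,n)$. It satisfies Assumptions 1 and 2, and $X=-X$.

**Lemma 3.** *Every vector in the convex hull of the $w^i$ has a coordinate of at least $\beta$. For every $J\subseteq[k]$ with $|J|\ge k/2$, the convex hull contains $\frac{\beta k}{|J|}\mathbf 1_J$.*

*Proof.* Each $w^i$ has coordinate average $\beta$, which proves the first claim.

The vector $\frac{\beta k}{|J|}\mathbf 1_J-\beta\mathbf e$ is orthogonal to $\mathbf e$ and has entries in $[-\beta,\beta]$. It therefore equals $\sum_la_l\chi_l$ with $\sum_la_l^2\le\beta^2$. Hence $\sum_l|a_l|\le\beta\sqrt k=1/2$, which proves the second claim. $\square$

Thus fixed weights always leave one group exposed to the adversary. Weights chosen in hindsight can ignore any half of the groups.

The algorithm exploits this by giving no group more than a fraction $1/m$ of the budget. A comparator can exceed this cap on at most half of the groups, and the analysis will ignore those groups. Let
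$$Y=\Big\{y\in[0,1]^k:\sum_jy_j\le m\Big\},$$
and let $\Pi$ denote Euclidean projection.

---

**Algorithm 1** Capped Online Gradient Descent

**Require:** $y_1=0\in Y$ and $z_1=0\in([-1,1]^n)^k$.

For $t=1,2,\dots$:

1. Play $x_t$, where $x_{t,j}=y_{t,j}z_{t,j}/m$.
2. Observe $g_t$, and set $d_{t,j}=\langle g_{t,j},z_{t,j}\rangle$.
3. Update the directions: $z_{t+1}=\Pi_{[-1,1]^{kn}}\big(z_t-\sqrt{nk/t}\;g_t\big)$.
4. Update the magnitudes: $y_{t+1}=\Pi_Y\big(y_t-\sqrt{k/t}\;d_t\big)$.

---

The decisions lie in $X$, and the horizon is not used. The vector $g_t$ is observable because the average of the objectives has gradient $\beta g_t$.

### 5.2 Performance analysis

**Theorem 3.** *On $\mathsf P(k,n)$, Algorithm 1 guarantees, for every $N$ and every loss sequence,*
$$R_N\le9k^{-3/2}\min\{N,\sqrt{nkN}\}.$$
*On the other hand, $\mathcal S_n\ge n/(2\sqrt k)$.*

*Proof.* Fix $u\in X$. Write $mu_j=v_j\zeta_j$, where $v_j=m\|u_j\|_\infty$ and $\zeta_j\in[-1,1]^n$. Since $\sum_jv_j\le m$, the set $J=\{j:v_j\le1\}$ has at least $k/2$ elements.

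Let $\rho_j=\sum_{t\le N}\langle g_{t,j},x_{t,j}-u_j\rangle$. The regret against $u$ in objective $i$ is $\langle w^i,\rho\rangle$. By Lemma 3,
$$\min_i\langle w^i,\rho\rangle\le\frac{\beta k}{|J|}\sum_{j\in J}\rho_j.\tag{7}$$
We decompose
$$m\sum_{j\in J}\rho_j=\underbrace{\sum_{j\in J}v_j\sum_t\langle g_{t,j},z_{t,j}-\zeta_j\rangle}_{\text{Part 1}}+\underbrace{\sum_{j\in J}\sum_td_{t,j}(y_{t,j}-v_j)}_{\text{Part 2}}.$$

For Part 1, each group runs projected online gradient descent on a cube of squared diameter $4n$. The usual bound (Zinkevich, 2003) is
$$\sum_t\langle g_{t,j},z_{t,j}-\zeta_j\rangle\le2n\sqrt{\frac N{nk}}+\frac12\sum_t\sqrt{\frac{nk}t}\,\|g_{t,j}\|_2^2.$$
We have $0\le v_j\le1$ on $J$, and $\sum_j\|g_{t,j}\|_2^2\le1$. So Part 1 is at most $3\sqrt{nkN}$.

For Part 2, put $\eta_t=\sqrt{k/t}$. The optimality conditions for the projection onto $Y$ give a multiplier $\pi_t\ge0$ with
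$$y_{t+1,j}=\Pi_{[0,1]}\big(y_{t,j}-\eta_t(d_{t,j}+\pi_t)\big),\qquad\pi_t\Big(\sum_jy_{t+1,j}-m\Big)=0.$$
For $j\in J$ we have $v_j\in[0,1]$. The projection inequality on this interval reads
$$2\eta_t(d_{t,j}+\pi_t)(y_{t+1,j}-v_j)\le(y_{t,j}-v_j)^2-(y_{t+1,j}-v_j)^2-(y_{t+1,j}-y_{t,j})^2.$$
Applying Young's inequality to $d_{t,j}(y_{t,j}-y_{t+1,j})$, we obtain
$$d_{t,j}(y_{t,j}-v_j)\le\pi_t(v_j-y_{t+1,j})+\frac{(y_{t,j}-v_j)^2-(y_{t+1,j}-v_j)^2}{2\eta_t}+\frac{\eta_t}2d_{t,j}^2.\tag{8}$$

The cap makes the multiplier terms harmless. If $\pi_t>0$, then $\sum_jy_{t+1,j}=m$, and
$$\sum_{j\in J}(v_j-y_{t+1,j})=\Big(\sum_{j=1}^kv_j-m\Big)-\sum_{j\notin J}(v_j-y_{t+1,j})\le0,$$
because $v_j>1\ge y_{t+1,j}$ outside $J$. Summing (8) and using $\sum_jd_{t,j}^2\le1$, we bound Part 2 by
$$\frac k{2\eta_N}+\frac12\sum_t\eta_t\le\frac32\sqrt{kN}.$$

For $j\in J$ we also have $\|x_{t,j}-u_j\|_\infty\le2/m$. Altogether,
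$$m\sum_{j\in J}\rho_j\le\min\{2N,\tfrac92\sqrt{nkN}\}.$$
Since $\beta k/(m|J|)\le2k^{-3/2}$, inequality (7) proves the regret bound.

For the lower bound, fix $\lambda$ and let $w=\sum_i\lambda_iw^i$. By Lemma 3, some $w_j\ge\beta$. In round $t\le n$, let $g_t$ be a random sign on coordinate $t$ of group $j$, and zero elsewhere. Every learner has expected weighted loss zero. The best fixed decision has weighted loss $-w_jn$. Hence $\mathcal S_n(\lambda)\ge\beta n$. $\square$

*Proof of Theorem 1(ii).* Let $\kappa=\min\{p,T^{2(1-\gamma)/(1+2\gamma)}\}$, so that $\Phi=(\kappa T)^\gamma$. Let $k$ be the largest power of two not exceeding $\max\{2,\kappa/2\}$. Then $\kappa/4\le k\le2\kappa$ and $2(k-1)\le p$.

Take $\mathsf P(k,T)$, and repeat objectives until there are exactly $p$. Multiply all losses by
$$\alpha=\frac{(kT)^\gamma\sqrt k}{9T}\le\frac{2^{3/2}}9<1.$$
For every $N$, Theorem 3 gives
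$$R_N\le(kT)^\gamma\min\Big\{\frac N{kT},\sqrt{\frac N{kT}}\Big\}\le N^\gamma.$$
It also gives $\mathcal S_T\ge\alpha\beta T=(kT)^\gamma/18\ge\Phi/72$. $\square$

Theorem 1 compares guarantees. It leaves open whether a learner designed for fixed weights could still have small multi-objective regret, for reasons that its scalar guarantee does not capture. The next theorem rules this out at long horizons.

**Theorem 4.** *On $\mathsf P(k,k^2)$, which has $p=2(k-1)$ objectives, Algorithm 1 has $R_T\le9\sqrt T$ for every $T$. Let $T\ge36k^4$. Suppose a possibly randomized learner satisfies, for some fixed $\lambda$ and all loss sequences,*
$$\mathbb E\,\mathrm{regret}_T(\lambda)\le\frac{T}{12k^{3/2}}.$$
*Then on some loss sequence it has*
$$\mathbb ER_T\ge\Big(\frac{\sqrt k}{64}-1\Big)\sqrt T.$$

*Proof.* The first claim is Theorem 3 with $n=k^2$. For the second, let $w=\sum_i\lambda_iw^i$. Relabel the groups so that $|w_1|=\max_j|w_j|\ge\beta$. Put
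$$q=\Big\lfloor\frac T{2(n-1)}\Big\rfloor,\qquad T_2=q(n-1)\in[T/4,T/2],\qquad\Gamma=\frac{T-T_2}{k+1}\ge\frac T{3k}.$$

The adversary uses two phases.

- In each of the first $T-T_2$ rounds, the first coordinate of $g_{t,1}$ is $2/(k+1)$. The first coordinate of every other group is $1/(k+1)$, and all remaining entries are zero.
- In the last $T_2$ rounds, each of the other $n-1$ coordinates of group 1 receives $q$ independent random signs, with one nonzero entry per round.

Let $a_j$ be the average of the first coordinate of $x_{t,j}$ over the first phase. Then $\sum_j|a_j|\le1$. Let $Z$ be the sum of $\langle g_{t,1},x_{t,1}\rangle$ over the second phase. Let $\nu$ be the $\ell_1$ norm of the sum of the $g_t$ over that phase.

We have $\mathbb EZ=0$ and $\mathbb E|Z|\le\sqrt T$. The variable $\nu$ is independent of $a$. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\nu\ge(n-1)\sqrt{q/2}\ge k\sqrt T/4,\qquad\mathbb E\nu^2\le k^2T/2.\tag{9}$$

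For any $\lambda'\in\Lambda$, put $w'=\sum_i\lambda'_iw^i$. Direct computation gives
$$\mathrm{regret}_T(\lambda')=B+w'_1(2\Gamma a_1+Z)+\Gamma\sum_{j\ge2}w'_ja_j,\tag{10}$$
where
$$B=\max\Big\{|w'_1|(2\Gamma+\nu),\ \Gamma\max_{j\ge2}|w'_j|\Big\}.$$

First take $\lambda'=\lambda$. Equation (10) gives
$$\mathbb E\,\mathrm{regret}_T(\lambda)\ge\Gamma|w_1|\,(1-\mathbb E|a_1|).$$
By hypothesis, the left side is at most $\beta\Gamma/2$. Therefore $\mathbb E|a_1|\ge1/2$: the learner must concentrate its budget on group 1.

Now let $\lambda'$ be arbitrary. We have $|w'_1|\le\min\{1,B/(2\Gamma+\nu)\}$, and $|w'_j|\le B/\Gamma$ for $j\ge2$. Lemma 3 gives $B\ge\beta\Gamma$. So (10) implies
$$\mathrm{regret}_T(\lambda')\ge B-\frac{2\Gamma B|a_1|}{2\Gamma+\nu}-B(1-|a_1|)-|Z|\ge\beta|a_1|\frac{\Gamma\nu}{2\Gamma+\nu}-|Z|.$$
The right side does not depend on $\lambda'$, so by (2) it is a lower bound on $R_T$. By (9) and $T\ge36k^4$,
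$$\mathbb E\frac{\Gamma\nu}{2\Gamma+\nu}\ge\frac{\mathbb E\nu}2-\frac{\mathbb E\nu^2}{4\Gamma}\ge\frac{k\sqrt T}8-\frac{3k^3}8\ge\frac{k\sqrt T}{16}.$$
Independence of $a$ and $\nu$ now gives $\mathbb ER_T\ge(\beta k/32-1)\sqrt T$, where $\beta k/32=\sqrt k/64$. Some choice of the signs attains at least this average. $\square$

**Remark 1.** For large fixed $k$ and large $T$, any learner with $R_T\le9\sqrt T$ on this problem has worst-case regret linear in $T$ for *every* fixed weight vector. Thus an analysis that bounds the regret at fixed anchor weights cannot produce an optimal algorithm here. By Theorem 1(i), the factor $\sqrt p$ is the largest possible, up to a logarithm, among problems with rate $\sqrt T$ that satisfy our assumptions and $X=-X$.

## 6 Limits of the Equivalence

The first example shows that Corollary 1 needs the symmetry of $\mathcal G$.

**Proposition 1.** *There is a problem with two linear objectives that satisfies Assumptions 1 and 2 except for $\mathcal G=-\mathcal G$, and has $\mathcal R_T\le0$ and $\mathcal S_T\ge T/2$ for all $T$.*

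*Proof.* Let $X$ consist of all $(a_1,a_2,x_1,x_2)$ with $a_j\in[0,1]$, $x_j\in\mathbb R^{\mathbb N}$ and $\|x_j\|_\infty\le a_j$. It is convex, and compact in the product topology. For $l\in\mathbb N$, allow losses of two types:
$$\text{type 1: }(\pm x_{1,l},\ a_2),\qquad\text{type 2: }(a_1,\ \pm x_{2,l}).$$

The learner always plays 0. If type 2 occurs at least as often as type 1, every comparator has nonnegative total loss in objective 1. Otherwise the same holds in objective 2. Hence $R_T\le0$.

Now fix $\lambda$, and suppose without loss of generality that $\lambda_1\ge1/2$. Play type 1 with $l=t$ and random signs. Every learner has nonnegative expected weighted loss. A comparator with $a_1=1$ and $a_2=0$ achieves $-\lambda_1T$. $\square$

The second example shows that Theorem 2 needs an additive term of order at least $\sqrt T$.

**Proposition 2.** *There is a problem with $p=2$ and $X=-X$ that satisfies both assumptions, and has $\mathcal R_T\le0$ and $\mathcal S_T\ge\sqrt{T/2}$ for all $T$.*

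*Proof.* Let $X=[-1,1]^2$ and $F_t(x)=g_t\cdot(x_1,x_2)$ with $g_t\in[-1,1]$. Put $s=\sum_tg_t$. Always playing $(1,-1)$ gives
$$R_T=\min\{s+|s|,\,-s+|s|\}=0.$$
With random signs $g_t$, every weighted regret has expectation $\mathbb E|s|\ge\sqrt{T/2}$. $\square$

## 7 Conclusions

For loss classes described by bounded, sign-symmetric Jacobian sets, a multi-objective problem is learnable exactly when one fixed weighted sum is. The rates can nevertheless differ. On centrally symmetric decision sets, we determined the largest gap up to a logarithm for all polynomial rates from $\sqrt T$ upward, and a simple capped algorithm attains it.

Our converse is a statement about minimax values. The weights in Theorem 2 may depend on the problem and the horizon, and we do not give an efficient way to find them. The sharp gap for rates below $\sqrt T$ remains open, as does the best additive term in Theorem 2 when $X$ is not symmetric.

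## A Omitted Proof of Lemma 1

**Part (i).** We follow Rakhlin et al. (2012). Put $U_t(s)=2W_t(s/2)$. These functions are convex and satisfy (4), and $U_0=h$. We claim that for all $s$ and $t$, some $x\in X$ satisfies
$$g(x)+U_t(s+g)\le U_{t+1}(s)\qquad\text{for every }g=\lambda^\top G,\ G\in\mathcal G.\tag{11}$$

By compactness of $X$, it suffices to treat finitely many $g$. By the minimax theorem, it then suffices to find, for each distribution on them, an $x$ that satisfies (11) in expectation.

Let $g,g'$ be independent samples with mean $\bar g$, and let $\varepsilon$ be an independent sign. Since $\min_x\bar g(x)=-h(\bar g)$, inequality (4) and convexity give
$$\begin{aligned}
\min_x\bar g(x)+\mathbb EU_t(s+g)
&\le\mathbb EU_t(s+g-\bar g)\\
&\le\mathbb EU_t(s+g-g')=\mathbb EU_t(s+\varepsilon(g-g'))\\
&\le\mathbb EU_t(s+2\varepsilon g)\le U_{t+1}(s).
\end{aligned}$$
This proves the claim.

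In round $r$, the learner plays the point given by (11) with $t=T-r$ and $s=\sum_{l<r}g_l$. It then sets $g_r=\lambda^\top G_r$, where $G_r$ is supplied by Assumption 2 for $F_r$ at $x_r$. Telescoping (11) yields
$$\mathrm{regret}_T(\lambda)\le\sum_rg_r(x_r)+h\Big(\sum_rg_r\Big)\le U_T(0)=2c_T(\lambda).$$

**Part (ii).** Start from $s_0=0$. Choose $G_t$ to attain the supremum defining $W_{T-t+1}(s_{t-1})$ within $1/T$, and put $s_t=s_{t-1}+\varepsilon_t\lambda^\top G_t$. Then
$$W_{T-t}(s_t)\ge W_{T-t+1}(s_{t-1})-\frac1T+\varepsilon_t\delta_t,$$
where
$$\delta_t=\tfrac12\big[W_{T-t}(s_{t-1}+\lambda^\top G_t)-W_{T-t}(s_{t-1}-\lambda^\top G_t)\big].$$
The number $\delta_t$ is fixed before $\varepsilon_t$ is drawn, and $|\delta_t|\le1$ by (4). Summing over $t$ proves the claim with $Z=\sum_t\varepsilon_t\delta_t$. $\square$
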